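\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf Logarithmic Lipschitz thresholds for leader-following consensus of identical agents on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask how large the Lipschitz constant $\LL$ may be in the leader-following model on time scales with graininess at most $\mu^*$. The agents are scalar and identical, and the graph is undirected. The scalar time-varying gain may depend on the graph, the time scale and $\LL$, but not on the nonlinearity. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of the grounded Laplacian and $\kappa=\lambda_N/\lambda_1$. On a uniform grid, constant gains need $\mu^*\LL=O(1/\kappa)$. We prove that for fixed $N$ the threshold over all gains is $1/\Pi$, where $\Pi=\prod_j(1+\ln(\lambda_{j+1}/\lambda_j))$, up to a factor $O((1+\ln\Pi)^N)$. Its worst-case order is exactly $(\ln\ln\kappa)^N/(\ln\kappa)^{N-1}$. For a fixed connected graph of followers with a weakly attached leader we also find the asymptotic constant. On bounded-degree expanders with one leader link the threshold lies between the orders $(\ln N)^{-5/4}$ and $(\ln\ln N)^2/\ln N$.
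\end{abstract}

\section{Introduction}
Our aim is to find the largest Lipschitz constant for which a time-varying gain can guarantee leader-following consensus on time scales with bounded graininess. We consider $N$ followers and a leader on an undirected graph, all with the same scalar dynamics. The gain is designed from the graph, the time scale and the Lipschitz constant $\LL$ alone. We show that for fixed $N$ the admissible value of $\mu^*\LL$, where $\mu^*$ bounds the graininess, decreases only like a power of $\ln\kappa$. Here $\kappa=\lambda_N/\lambda_1$ is the ratio of the extreme eigenvalues of the coupling matrix. We also show that no gain improves this power.

Step sizes adapted to a spectrum were used already in 1953 by Young \cite{Young}. In 2011, You and Xie \cite{YX} proved that the eigenratio of the graph limits the instability of linear agents which a constant gain can bring to consensus. In 2012, Kibangou \cite{Kib} used reciprocals of Laplacian eigenvalues to obtain consensus of integrators in finite time. Periodic gains for integrators were optimized by Yi, Chai and Zhang \cite{YCZ}. In 2019, Ostaszewska, Schmeidel and Zdanowicz \cite{OSZ} studied Lipschitz agents on arbitrary time scales, with a variable gain $\gamma$ such that $0<\mu\gamma\lambda_i<1$ at right-scattered points. On a uniform grid these gains require $\mu^*\LL<1/\kappa$ (Remark~\ref{R1}). In 2020, Russo and Wirth \cite{RW} obtained synchronization conditions on time scales by means of matrix measures. Tegling, Middleton and Seron \cite{TMS} and Yan et al.\ \cite{YSSM} showed that a single leader destroys the good scaling of expander networks under constant gains.

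The closest technique comes from optimization. In 2021, Kelner et al.\ \cite{BSLS} introduced a recursive interlacing of long and short gradient steps for sums of non-interacting functions of different scales. Their upper bounds are polylogarithmic in the global condition number, and their lower bound contains a product of logarithms of spectral gaps. We borrow their interlacing. Their setting does not cover ours, because a nonlinearity makes the eigenmodes interact. Such interaction is a real obstacle: for a general Lipschitz vector field, no gain gives more than a negative power of $\kappa$ (Example~\ref{Ex4}).

The results below improve the admissible Lipschitz constant of \cite{OSZ} exponentially when the agents are identical, as they are in every example of that paper. The reason is Lemma~\ref{L2}. By Kirchhoff's law, a common nonlinearity transfers a slow mode to a fast one only in proportion to the ratio of their eigenvalues. Theorem~\ref{T1} then determines the threshold for every network, up to a logarithmic factor and constants depending on $N$. Corollary~\ref{C1} gives the exact worst-case order for fixed $N$. Theorem~\ref{T2} gives the exact asymptotics when the leader is weakly attached to a fixed connected graph. Theorem~\ref{T3} has an absolute constant and shows that on expanders the loss caused by one leader is only polylogarithmic in $N$. We know of no earlier bounds of logarithmic type for nonlinear agents.

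For the calculus on time scales we refer to Bohner and Peterson \cite{BP}.

\section{Mathematical model of identical agents}
Let $N\ge2$, and let $w_{ij}=w_{ji}\ge0$ be the weights of a connected graph on $\{0,1,\dots,N\}$. The leader has label $0$. The states $x_i\colon\T\to\R$ satisfy
\begin{equation}\label{model}
x_0^\Delta=f(t,x_0),\qquad x_i^\Delta=f(t,x_i)-\gamma(t)\sum_{j=0}^Nw_{ij}(x_i-x_j),\quad 1\le i\le N.
\end{equation}
The gain $\gamma\colon\T\to\R$ is rd-continuous, and $f$ is continuous with
\begin{equation}\label{Lip}
|f(t,u)-f(t,u')|\le\LL|u-u'|,\qquad t\in\T,\quad u,u'\in\R.
\end{equation}
Solutions are considered forward in time, so regressivity is not required. The errors $\varepsilon_i=x_i-x_0$ solve the equation of \cite{OSZ},
\begin{equation}\label{err}
\varepsilon^\Delta=F(t,x)-F(t,x_0\one)-\gamma(t)B\varepsilon,
\end{equation}
with $F(t,x)=(f(t,x_1),\dots,f(t,x_N))^T$, $\one=(1,\dots,1)^T$ and $B=G+H$. Here $G$ is the Laplacian of the graph of followers and $H=\operatorname{diag}(w_{10},\dots,w_{N0})$.

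The matrix $B$ is positive definite. Let $\lambda_1\le\dots\le\lambda_N$ be its eigenvalues and $v_1,\dots,v_N$ corresponding orthonormal eigenvectors. We write $\|\cdot\|$ for the Euclidean norm, $\hat z_i=v_i^Tz$, and
\[
\kappa=\prod_{j=1}^{N-1}\frac{\lambda_{j+1}}{\lambda_j},\qquad
\Pi=\prod_{j=1}^{N-1}\Big(1+\ln\frac{\lambda_{j+1}}{\lambda_j}\Big).
\]

\begin{definition}
A gain $\gamma$ is $\LL$-stabilizing if there are $c_1,c_2>0$ such that
\[
\|\varepsilon(t)\|\le c_1e^{-c_2(t-T_0)}\|\varepsilon(T_0)\|,\qquad t\in\T,\quad T_0=\min\T,
\]
for every $f$ satisfying \eqref{Lip} and every solution of \eqref{model}.
\end{definition}

\begin{definition}
The threshold $\eta^*(B)$ is the supremum of the numbers $\eta$ with the following property. Whenever $\mu^*,\LL>0$ and $\mu^*\LL\le\eta$, every time scale with $\mu(t)\le\mu^*$ admits an $\LL$-stabilizing gain.
\end{definition}

\begin{remark}\label{R1}
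Take $\T=h\mathbb N_0$ and $f(t,u)=\LL u$. One step multiplies $\hat\varepsilon_i$ by $1+h\LL-h\gamma\lambda_i$. If $0<h\gamma(t)\lambda_N<1$, as in \cite{OSZ}, the multiplier of $\hat\varepsilon_1$ exceeds $1+h\LL-1/\kappa$. Consensus then forces $h\LL<1/\kappa$. An arbitrary constant gain needs $\gamma\lambda_1>\LL$ and $h\gamma\lambda_N<2+h\LL$, so that $(\kappa-1)h\LL<2$. This is the scalar form of the restriction in \cite{YX}.
\end{remark}

\section{Main results}
All time scales in this paper have a least element and are unbounded above.

Let $\Phi_\eta$ be the set of $\eta$-Lipschitz functions $\phi\colon\R\to\R$ with $\phi(0)=0$. They act on vectors coordinatewise. A \emph{word} is a finite sequence $(a_0,\dots,a_{n-1})$ of positive numbers, called letters. Its $\eta$-\emph{trajectories} are the sequences
\[
z^{k+1}=(I-a_kB)z^k+\phi_k(z^k),\qquad \phi_k\in\Phi_\eta,\quad 0\le k<n.
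\]
The word is $\eta$-\emph{contracting} if there are a norm $|\cdot|$ and a number $\theta<1$ such that $|z^n|\le\theta|z^0|$ along all of them. We first reduce the problem on a general time scale to finding such a word.

\begin{lemma}\label{L1}
If an $\eta$-contracting word exists, $\mu(t)\le\mu^*$ on $\T$ and $\mu^*\LL\le\eta$, then there is a nonnegative $\LL$-stabilizing gain.
\end{lemma}
\begin{proof}
By repeating the word we may assume that $\|z^n\|\le\theta\|z^0\|$ with $\theta=e^{-2\eta}/2$. By the Gr\"onwall inequality, $\|\varepsilon\|$ grows at most by the factor $e^{\LL(t'-t)}$ over any interval $[t,t')$ on which $\gamma=0$. Given $s\in\T$, we find $u\in\T\cap(s,s+n\mu^*]$ and a gain on $[s,u)$ such that $\|\varepsilon(u)\|\le\theta\|\varepsilon(s)\|$. There are two cases.

\emph{(i) The points $t_k=\sigma^k(s)$, $0\le k<n$, are right-scattered.} Put $\gamma(t_k)=a_k/\mu(t_k)$ and $u=\sigma^n(s)$. The errors form an $\eta$-trajectory with
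\[
\phi_k(y)=\mu(t_k)\big(f(t_k,x_0(t_k)+y)-f(t_k,x_0(t_k))\big).
\]

\emph{(ii) One of these points, say $r$, is right-dense.} Choose $u\in\T\cap(r,r+\mu^*]$. If $\T\cap[r,u]$ contains a nondegenerate real interval, let $\gamma\ge0$ be continuous and supported in its interior. On that interval $(\|\varepsilon\|^2)'\le2(\LL-\gamma\lambda_1)\|\varepsilon\|^2$, so it suffices to make $\int\gamma$ large. Otherwise $[r,u)$ contains infinitely many right-scattered points. All but finitely many of them satisfy $\mu\LL\le1/(2\kappa)$. At such a point the value $\gamma=1/(\mu\lambda_N)$ multiplies $\|\varepsilon\|$ by at most $1-1/(2\kappa)$. We use this value at a sufficiently large finite number of them, and put $\gamma=0$ elsewhere.

Let $s'$ be the least point of $\T$ with $s'\ge\max\{u,s+\mu^*\}$, and put $\gamma=0$ on $[u,s')$. Since $s'-u\le2\mu^*$, we obtain
\[
\|\varepsilon(s')\|\le\tfrac12\|\varepsilon(s)\|,\qquad \mu^*\le s'-s\le(n+2)\mu^*.
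\]
In both cases $\|\varepsilon(t)\|\le C\|\varepsilon(s)\|$ on $[s,s']$, where $C$ depends only on the word, $B$ and $\eta$. Iterating from $s=T_0$ gives exponential decay. On bounded sets $\gamma$ is a continuous function changed at finitely many right-scattered points, so it is rd-continuous.
\end{proof}

From now on $\delta=2N^2\eta$. We measure vectors by
\[
M_j(z)=\sum_{i=1}^N\min\{\lambda_i,\lambda_j\}|\hat z_i|,\qquad
U_j(z)=\lambda_j\sum_{i\ge j}|\hat z_i|,\qquad
R_j(z)=\sum_{i\ge j}\lambda_i|\hat z_i|,
\]
with $R_{N+1}=0$. Directly from these formulas,
\begin{equation}\label{basic}
U_1=M_1,\qquad U_j\le M_j\le M_{j-1}+U_j,\qquad \lambda_kM_j\le\lambda_jM_k\quad(k\le j).
\end{equation}
The next lemma uses the fact that the agents are identical. Its constants do not depend on the weights. The cut argument is standard for electrical networks (see, e.g., \cite{KM}), and the splitting is the usual one of nonlinear interpolation \cite{Tar}.

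\begin{lemma}\label{L2}
For $\phi\in\Phi_\eta$, $z\in\R^N$ and $1\le j\le N$,
\[
\|B\phi(z)\|_1\le2N\eta\|Bz\|_1,\qquad M_j(\phi(z))\le\delta M_j(z).
\]
\end{lemma}
\begin{proof}
Put $z_0=0$ and $V(z)=\sum_{0\le i<k\le N}w_{ik}|z_i-z_k|$. Then
\[
\|B\phi(z)\|_1\le2V(\phi(z))\le2\eta V(z).
\]
There are at most $N$ gaps between consecutive distinct values among $z_0,\dots,z_N$. For one such gap, let $S$ be the set of indices whose values it separates from $0$. In the identity
\[
\sum_{i\in S}(Bz)_i=\sum_{i\in S}\ \sum_{k\in\{0,\dots,N\}\setminus S}w_{ik}(z_i-z_k)
\]
all terms on the right have the same sign. Their absolute values therefore add up to at most $\|Bz\|_1$. Every pair with $z_i\ne z_k$ occurs for some gap, so $V(z)\le N\|Bz\|_1$. This proves the first inequality.

Write $z=z'+z''$ with $z'=\sum_{i<j}\hat z_iv_i$. For every $y$ we have $M_j(y)\le\sqrt N\|By\|$ and $M_j(y)\le\sqrt N\lambda_j\|y\|$. Hence
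\begin{align*}
M_j(\phi(z))&\le\sqrt N\|B\phi(z')\|_1+\sqrt N\lambda_j\|\phi(z)-\phi(z')\|\\
&\le2N^2\eta\|Bz'\|+\sqrt N\eta\lambda_j\|z''\|\le\delta M_j(z).\qedhere
\end{align*}
\end{proof}

The matrix $I-B/\lambda_j$ annihilates $v_j$ and does not increase $|\hat z_i|$ for $i<j$. By Lemma~\ref{L2}, a step $z\mapsto z^+$ with letter $1/\lambda_j$ therefore satisfies
\begin{equation}\label{step}
\begin{aligned}
U_j(z^+)&\le R_{j+1}(z)+\delta M_j(z),\\
M_k(z^+)&\le(1+\delta)M_k(z)+\frac{\lambda_k}{\lambda_j}R_{j+1}(z)\qquad(k\le j).
\end{aligned}
\end{equation}
So $R_{j+1}$ should be made small before this letter is used. We say that a word of length $n$ has \emph{type} $(j,\beta)$ if its letters are at most $1/\lambda_j$, if $(n+1)\delta\le\beta$, and if all its $\eta$-trajectories satisfy
\[
M_k(z^s)\le(1+\beta)M_k(z^0)\quad(k\le j,\ s\le n),\qquad R_{j+1}(z^n)\le\beta M_j(z^0).
\]
The empty word has type $(N,\delta)$. We now nest words in the pattern of \cite{BSLS}.

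\begin{lemma}\label{L3}
Let $W$ have type $(j,\beta)$, where $j\ge2$ and $\beta\le1/9$. Let $q\ge2$ be an integer with $(3\beta)^{q-2}\lambda_j\le\lambda_{j-1}$. Let $W'$, of length $n'$, consist of $q$ copies of $W$ separated by single letters $1/\lambda_j$. Then, with $E=e^{4q\beta}$, the $\eta$-trajectories of $W'$ satisfy
\begin{equation}\label{nest}
M_k(z^s)\le EM_k(z^0)\quad(k\le j,\ s\le n'),\qquad R_j(z^{n'})\le13\beta EM_{j-1}(z^0).
\end{equation}
If in addition $13q\beta\le1/9$, then $W'$ has type $(j-1,13q\beta)$.
\end{lemma}
\begin{proof}
Let $n$ be the length of $W$. For $0\le r\le q-1$, let $y^r$ be the state after $r$ copies of $(W,1/\lambda_j)$. By \eqref{basic} and \eqref{step},
\[
M_k(y^{r+1})\le\big((1+\beta)^2+\beta\big)M_k(y^r)\le(1+4\beta)M_k(y^r),\qquad k\le j.
\]
Together with the bound inside each copy of $W$, this gives the first part of \eqref{nest}.

Put $M=M_{j-1}(z^0)$. The same inequalities give $U_j(y^0)\le(\lambda_j/\lambda_{j-1})M$ and
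\[
U_j(y^{r+1})\le\big(\beta+\beta(1+\beta)\big)M_j(y^r)\le3\beta\big(U_j(y^r)+EM\big).
\]
Consequently,
\[
U_j(y^{q-1})\le3\beta M+\frac{3\beta}{1-3\beta}EM\le8\beta EM,\qquad M_j(y^{q-1})\le2EM.
\]
The last copy of $W$ thus yields $R_{j+1}(z^{n'})\le2\beta EM$. Its letters are at most $1/\lambda_j$. By Lemma~\ref{L2}, each of its steps increases $\lambda_j|\hat z_j|$ by at most $2\delta(1+\beta)EM$. Since $n\delta\le\beta$, we get $\lambda_j|\hat z^{n'}_j|\le11\beta EM$, and \eqref{nest} follows.

If $13q\beta\le1/9$, then $E\le1+8q\beta\le q$. Also $(n'+1)\delta=q(n+1)\delta\le q\beta$. This proves the last assertion.
\end{proof}

\begin{lemma}\label{L4}
Let $q_2,\dots,q_N\ge2$ be integers and $\beta=2N^2\eta\prod_{j=3}^N(13q_j)$. If
\begin{equation}\label{cond}
14\beta e^{4q_2\beta}<1\quad\mbox{and}\quad(3\beta)^{q_j-2}\lambda_j\le\lambda_{j-1}\quad(2\le j\le N),
\end{equation}
then there is an $\eta$-contracting word of length $q_2\cdots q_N$.
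\end{lemma}
\begin{proof}
We have $\beta<1/14$. Start from the empty word and apply Lemma~\ref{L3} with $q=q_j$ for $j=N,\dots,3$. This gives a word of type $(2,\beta)$. Apply the lemma once more with $j=2$, and append the letter $1/\lambda_1$. By \eqref{step} and \eqref{nest}, the resulting word multiplies the norm $M_1=U_1$ by at most $(13\beta+\delta)e^{4q_2\beta}<1$.
\end{proof}

Next we obtain a restriction that holds for every gain, of any sign and size.

\begin{lemma}\label{L5}
Let $\mu(t)\ge h>0$ on $\T$, $\eta=h\LL$ and $0<\alpha\le1/2$. Put
\[
\ell=\ln\frac{4e(1+1/\eta)}{\alpha},\qquad
\psi(u)=\max\Big\{-\ell,\ \min_{1\le\xi\le1/(1-\alpha)}\ln|1-u\xi|\Big\}.
\]
Suppose that one gain makes $\varepsilon(t)\to0$ for all solutions and all $f(t,u)=bu$ with $(1-\alpha)\LL\le b\le\LL$. Then for any weights $\omega_i\ge0$ with $\omega_1=1$ there is $s>0$ such that
\begin{equation}\label{dual}
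\ln\big(1+(1-\alpha)\eta\big)+\sum_{i=1}^N\omega_i\psi(s\lambda_i)<0.
\end{equation}
\end{lemma}
\begin{proof}
Write $\T=\{t_0<t_1<\cdots\}$. The error starting at $v_i$ equals $p_{i,n}(b)v_i$ at time $t_n$, where
\[
p_{i,n}(b)=\prod_{k<n}\big(1+\mu(t_k)b-\mu(t_k)\gamma(t_k)\lambda_i\big).
\]
Let $A_n$ be the set of $b\in[(1-\alpha)\LL,\LL]$ with $|p_{i,k}(b)|\le1/2$ for all $i$ and all $k\ge n$. These closed sets increase to the whole interval. Fix $n$ such that $A=A_n$ has measure $|A|\ge\alpha\LL/2$.

The mean of $\sum_i\omega_i\ln|p_{i,n}|$ over $A$ is negative. So for some $k$, with $\mu=\mu(t_k)$ and $a=\mu\gamma(t_k)$, the mean of $\sum_i\omega_i\ln|1+\mu b-a\lambda_i|$ is negative. In particular $a>0$. Put $s=a/(1+\mu\LL)$ and $\xi(b)=(1+\mu\LL)/(1+\mu b)$, so that $1\le\xi(b)\le1/(1-\alpha)$. Then
\[
\ln|1+\mu b-a\lambda_i|=\ln(1+\mu b)+\ln|1-s\lambda_i\xi(b)|.
\]
The first term is at least $\ln(1+(1-\alpha)\eta)$. Among sets of a given measure, the integral of $\ln|b-c|$ is least on the interval centered at $c$. Hence the mean of the second term is at least
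\[
\ln\frac{\mu|A|}{2e}-\ln(1+\mu\LL)\ge-\ell .
\]
By the range of $\xi$, this mean is at least $\psi(s\lambda_i)$. Since $\sum_i\omega_i\ge1$, we obtain \eqref{dual}.
\end{proof}

Since $1\le\xi\le2$, the function $\psi$ satisfies
\begin{equation}\label{psi}
\psi\ge-\ell,\qquad\psi(u)\ge-4u\quad(0<u\le\tfrac14),\qquad\psi(u)\ge\ln\frac u2\quad(u\ge2).
\end{equation}
We can now prove the main theorem.

\begin{theorem}\label{T1}
Consider system \eqref{model}.
\begin{itemize}
\item[(i)] If $\mu(t)\le\mu^*$ on $\T$ and $\mu^*\LL\le100^{-N}/\Pi$, then there is a nonnegative $\LL$-stabilizing gain.
\item[(ii)] Let $\mu(t)\ge h>0$ on $\T$. If one gain makes $\varepsilon(t)\to0$ for all solutions and all $f(t,u)=bu$ with $\LL/2\le b\le\LL$, then
\begin{equation}\label{upper}
h\LL\le\frac{8\big(32N\ln(e\Pi)\big)^N}{\Pi}\quad\mbox{and}\quad
h\LL\le2^{15}\,\frac{\big(1+\ln(1+\ln\kappa)\big)^2}{1+\ln\kappa}.
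\end{equation}
\end{itemize}
In particular,
\[
\frac{100^{-N}}{\Pi}\le\eta^*(B)\le\frac{8\big(32N\ln(e\Pi)\big)^N}{\Pi}.
\]
\end{theorem}
\begin{proof}
(i) In Lemma~\ref{L4} take $\eta=100^{-N}/\Pi$ and $q_j=2+\lceil\ln(\lambda_j/\lambda_{j-1})\rceil$. Then $q_2\cdots q_N\le3^{N-1}\Pi$, and so
\[
q_2\beta\le6N^2\,39^{N-2}\,100^{-N}\le\frac1{100}.
\]
This gives the first condition in \eqref{cond}. It also gives $3\beta\le1/e$, which implies the second. Lemma~\ref{L1} completes the proof.

(ii) We use Lemma~\ref{L5} with $\alpha=1/2$ and $\eta=h\LL$. Since $\ell\ge1$, \eqref{psi} implies
\begin{equation}\label{psi2}
\psi(u)\ge\ln^+u-4\ell\min\{1,u\},\qquad u>0.
\end{equation}
Put $D=8N\ell$, $g_j=1+\ln(\lambda_{j+1}/\lambda_j)$ and
\[
\omega_1=1,\qquad\omega_{j+1}=\omega_j\min\{1,D/g_j\}.
\]
Then $\omega_N\le D^{N-1}/\Pi$. The sequence $\omega_j\lambda_j$ is nondecreasing, because $\lambda_{j+1}/\lambda_j\ge g_j$. We claim that
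\begin{equation}\label{claim}
\sum_i\omega_i\psi(s\lambda_i)\ge-\tfrac12D\omega_N\qquad\mbox{for all }s>0.
\end{equation}
Let $j$ be the largest index maximizing $\omega_i\min\{1,s\lambda_i\}$, and let $\theta=\min\{1,s\lambda_j\}$. By \eqref{psi2},
\[
\sum_i\omega_i\psi(s\lambda_i)\ge\sum_i\omega_i\ln^+(s\lambda_i)-\tfrac12D\omega_j .
\]
This settles the case $j=N$. If $j<N$, then
\[
\omega_{j+1}\min\{1,s\lambda_{j+1}\}<\omega_j\theta\le\omega_js\lambda_j\le\omega_{j+1}s\lambda_{j+1}.
\]
Hence $s\lambda_{j+1}>1$ and $\omega_{j+1}<\omega_j\theta$. It follows that $\omega_{j+1}=\omega_jD/g_j$ and $\theta>D/g_j$. Therefore
\[
\ln(s\lambda_{j+1})\ge g_j-1+\ln\theta\ge g_j-1-\ln\frac{g_j}{D}\ge g_j-\frac{g_j}{D}\ge\frac{g_j}2 .
\]
So $\omega_{j+1}\ln(s\lambda_{j+1})\ge D\omega_j/2$, and \eqref{claim} is proved.

By \eqref{dual} and \eqref{claim}, $\ln(1+\eta/2)<D^N/(2\Pi)$. Inequality \eqref{dual} with the weights $(1,0,\dots,0)$ gives $1+\eta/2<8e(1+1/\eta)$, so $\eta<44$. By concavity, $\ln(1+\eta/2)\ge\eta/16$. Thus $\eta<8D^N/\Pi$.

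If $\eta\ge1/\Pi$, then $\ell\le\ln(16e\Pi)\le4\ln(e\Pi)$, and the first bound in \eqref{upper} follows. If $\eta<1/\Pi$, that bound is trivial. The second bound follows from the same argument applied to the pair $\lambda_1,\lambda_N$, with zero weights on the other eigenvalues. This replaces $N$ by $2$ and $\Pi$ by $1+\ln\kappa$.

Finally, taking $\T=\mathbb N_0$ shows that both bounds in \eqref{upper} hold for $\eta^*(B)$.
\end{proof}

For the worst network with a given eigenratio, the logarithmic factor can be determined too.

\begin{corollary}\label{C1}
For each $N\ge2$ there are $c_N,C_N>0$ such that, for all sufficiently large $\kappa$,
\[
c_N\frac{(\ln\ln\kappa)^N}{(\ln\kappa)^{N-1}}\le\inf_B\eta^*(B)\le C_N\frac{(\ln\ln\kappa)^N}{(\ln\kappa)^{N-1}}.
\]
The infimum is over all networks \eqref{model} with $N$ followers and eigenratio $\kappa$.
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem~\ref{T1} to any $B$ whose eigenvalues form a geometric progression, such as $B=\operatorname{diag}(\kappa^{(i-1)/(N-1)})$.

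For the lower bound put $\Lambda=\ln\kappa$ and $q_2=\dots=q_N=q=2+\lceil2\Lambda/\ln\Lambda\rceil$. Choose
\[
\beta=\frac{\ln\Lambda}{16q},\qquad\mbox{that is,}\qquad\eta=\frac{\ln\Lambda}{32N^2\,13^{N-2}q^{N-1}}.
\]
For large $\kappa$ we have $3\beta\le\Lambda^{-1/2}$. Hence $(3\beta)^{q-2}\le1/\kappa$ and $14\beta e^{4q\beta}\le5\Lambda^{-1/4}<1$. Lemmas~\ref{L4} and~\ref{L1} give $\eta^*(B)\ge\eta$.
\end{proof}

\begin{example}\label{Ex1}
Let $N=2$ and $\kappa=10^6$. In Lemma~\ref{L4} take $\eta=1/300$ and $q_2=8$. Then $\beta=2/75$, $(3\beta)^6<10^{-6}$ and $14\beta e^{32\beta}<0.88$. So the word consisting of seven letters $1/\lambda_2$ followed by one letter $1/\lambda_1$ gives consensus whenever $\mu^*\LL\le1/300$. On a uniform grid, the gains of \cite{OSZ} require $\mu^*\LL<10^{-6}$. The price of the improvement is that the eigenvalues must be known, and that the gain occasionally takes the large value $1/(\mu\lambda_1)$.
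\end{example}

A natural cause of a large eigenratio is a weak connection to the leader. In this case we can find the exact asymptotics.

\begin{theorem}\label{T2}
Fix $G$ and $H\ne0$. Suppose that the graph of followers is connected and that $G$ has $m$ distinct positive eigenvalues. Let $\kappa$ be the eigenratio of $B=G+\rho H$. Then, as $\rho\to0^+$,
\[
\eta^*(G+\rho H)=\big(1+o(1)\big)\frac{(\ln\ln\kappa)^2}{m\ln\kappa}.
\]
\end{theorem}
\begin{proof}
Let $\nu_1<\dots<\nu_m$ be the positive eigenvalues of $G$. The eigenvalue $0$ of $G$ is simple, so $\lambda_1\sim\rho\operatorname{tr}H/N$ and $\kappa$ has order $1/\rho$. By Weyl's inequality, every $\lambda_i$ with $i\ge2$ is within $O(1/\kappa)$ of some $\nu_k$, and every $\nu_k$ is approximated in this way. Fix $\theta>0$ and put
\[
\Lambda=\ln\kappa,\qquad\eta=\frac{\theta(\ln\Lambda)^2}{m\Lambda}.
\]
Below, $\rho$ is small and the constants do not depend on it. In particular $1/\kappa\le\eta$ and $\eta\to0$.

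\emph{Case $\theta<1$.} Put $u(z)=\sum_{i\ge2}|\hat z_i|$ and $Z(z)=|\hat z_1|+u(z)=M_1(z)/\lambda_1$. Consider an $\eta$-trajectory of the word $W=(1/\nu_1,\dots,1/\nu_m)$, and let $K=u(z^0)+Z(z^0)/\kappa$. We have $M_2(z^0)\le CK$. By Lemma~\ref{L2}, each step multiplies $M_2$ by at most a constant, and
\[
u(z^k)\le CK,\qquad u(\phi_k(z^k))\le C\eta K.
\]
For $i\ge2$ we have $\prod_k|1-\lambda_i/\nu_k|\le C/\kappa\le C\eta$. Variation of constants therefore gives $u(z^m)\le C\eta K$. Moreover,
\[
|\hat z_1^{k+1}|\le|\hat z_1^k|+\eta\|z^k\|\le(1+\eta)|\hat z^k_1|+C\eta K .
\]
Hence, for some constant $A$ and all $\rho$ so small that $A\eta\le1/2$,
\[
u(z^m)\le A\eta K,\qquad Z(z^m)\le e^{m\eta}|\hat z^0_1|+A\eta K\le e^{(m+A/\kappa)\eta}Z(z^0).
\]
Let $y$ be the state after $n=1+\lceil\Lambda/\ln(1/(A\eta))\rceil$ copies of $W$, and let $E=e^{n(m+A/\kappa)\eta}$. Iterating the last two inequalities, we get $Z(y)\le EZ(z^0)$ and
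\[
u(y)\le\Big((A\eta)^n+\frac{2A\eta E}{\kappa}\Big)Z(z^0)\le\frac{3A\eta E}{\kappa}Z(z^0).
\]
One more letter $1/\lambda_1$ produces a state $y^+$ with
\[
Z(y^+)\le\kappa u(y)+\delta Z(y)\le C\eta EZ(z^0).
\]
Since $n\sim\Lambda/\ln\Lambda$, we have $\eta E=\Lambda^{\theta-1+o(1)}\to0$. So the whole word is $\eta$-contracting, and $\eta^*(B)\ge\eta$ by Lemma~\ref{L1}.

\emph{Case $\theta>1$.} Suppose that $\eta^*(B)>\eta$ along a sequence $\rho\to0$. Fix $\alpha\in(0,1/2]$ such that $(1-\alpha)\theta>1$ and $(1-\alpha)\nu_{k+1}>\nu_k$ for all $k<m$. Lemma~\ref{L5} applies on $\T=\mathbb N_0$ with $\LL=\eta$, and $\ell\sim\ln\Lambda$. For each $k$ choose an eigenvalue $\lambda^{(k)}$ of $B$ tending to $\nu_k$. Give $\lambda_1$ the weight $1$, each $\lambda^{(k)}$ the weight
\[
\omega=\frac{\ell}{m(\Lambda-3\ln\Lambda)},
\]
and the remaining eigenvalues the weight $0$. Let $s$ satisfy \eqref{dual}.

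If $s\lambda_1\ge\Lambda^{-2}$, then \eqref{psi} gives $\psi(s\lambda^{(k)})\ge\Lambda-3\ln\Lambda$ for all $k$. The sum in \eqref{dual} is then nonnegative, which is impossible. So $s\lambda_1<\Lambda^{-2}$ and $\psi(s\lambda_1)\ge-4\Lambda^{-2}$.

By the choice of $\alpha$, there is a constant $\chi>1$ such that at most one of the intervals $[s\lambda^{(k)},s\lambda^{(k)}/(1-\alpha)]$ meets $(1/\chi,\chi)$. Hence $\sum_k\psi(s\lambda^{(k)})\ge-\ell-C$. Now \eqref{dual} yields
\[
\ln\big(1+(1-\alpha)\eta\big)<\frac4{\Lambda^2}+\omega(\ell+C)=\big(1+o(1)\big)\frac{(\ln\Lambda)^2}{m\Lambda}.
\]
This contradicts $(1-\alpha)\theta>1$.
\end{proof}

\begin{example}\label{Ex2}
With unit weights between followers, $m=1$ for the complete graph and $m=N-1$ for the path. Thus, for fixed $N$ and a weakly attached leader, the threshold of the complete graph is asymptotically $N-1$ times that of the path.
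\end{example}

The upper bound in Theorem~\ref{T2} uses only the agents $f(t,u)=bu$. In this limit, therefore, nonlinear time-dependent agents are no harder to synchronize than linear agents with one unknown constant coefficient.

The constants in the sufficient conditions above depend on $N$. The next result is meant for large networks. The bound on $v-\one$ in its proof is a version of the known $\ell_1$ estimates for the inverse Laplacian \cite{KM}.

\begin{theorem}\label{T3}
Suppose that the graph of followers is connected. Let $\nu$ be the least positive eigenvalue of $G$, and let $d=\max_iB_{ii}$. Then, with an absolute constant $c>0$,
\[
\eta^*(B)\ge c\Big(\frac d\nu\ln(N\kappa)\Big)^{-5/4}.
\]
\end{theorem}
\begin{proof}
Rescale $B$ so that $d=1/2$. Then $1/2\le\lambda_N\le1$ and $\nu\le\lambda_2$. Put
\[
n=\Big\lceil\frac2\nu\ln\frac{100\sqrt N}{\lambda_1}\Big\rceil,\qquad\eta=\frac{n^{-5/4}}{100}.
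\]
Then $n\le C(d/\nu)\ln(N\kappa)$ with an absolute constant $C$, and
\begin{equation}\label{n}
\sqrt N(1-\nu/2)^n\le\frac{\lambda_1}{100},\qquad n\eta\le\frac1{100},\qquad\eta\le\frac\nu2 .
\end{equation}
By Lemma~\ref{L1} it suffices to find an $\eta$-contracting word. If $n\lambda_1\ge1/2$, the word $(1)$ multiplies the Euclidean norm by at most $1-\lambda_1+\eta<1$. So assume $n\lambda_1<1/2$. We use the word made of $n$ letters $1$, the letter $1/\lambda_1$, and $n$ more letters $1$.

\emph{Linear estimates.} Let $|z|=\|z\|_1/N$. The induced matrix norm satisfies $|X|\le\sqrt N\|X\|$. The matrices $P=I-B$, $P_0=I-G$ and $Q=I-2B$ have nonnegative entries and norm $|\cdot|$ at most $1$. Expanding $BP^k=2^{-k-1}(I-Q)(I+Q)^k$ in powers of $Q$ gives
\begin{equation}\label{smooth}
|BP^k|\le2^{-k}\binom{k}{\lfloor k/2\rfloor}\le\frac1{\sqrt{k+1}}.
\end{equation}
By the Perron--Frobenius theorem, $\lambda_1$ has a positive eigenvector $v$ with $|v|=1$. Let $J$ be the orthogonal projection onto $v$. From $(1-\lambda_1)^nJ=P^n-P^n(I-J)$ and \eqref{n} we get $|J|\le3$.

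Summing the coordinates of $Bv=\lambda_1v$ shows that $|Hv|=\lambda_1$, and so $|Gv|\le2\lambda_1$. Hence $|v-P_0^nv|\le2n\lambda_1$. Also $|P_0^nv-\one|\le\sqrt N(1-\nu)^n\le\lambda_1$. Thus
\[
|v-\one|\le g:=3n\lambda_1\le3/2 .
\]

\emph{The first $n$ steps.} Positive multiples of trajectories are trajectories, so we may assume $|z^0|=1$. Then $|z^k|\le(1+\eta)^k\le2$ for $k\le n$. Starting from $p^0=0$, define numbers $y_k$ and vectors $r^k\perp v$, $\zeta^k$, $p^{k+1}$ by
\[
z^k=y_kv+r^k+p^k,\qquad \zeta^k=\phi_k(y_kv+p^k)-\phi_k(y_k)v,\qquad p^{k+1}=Pp^k+\zeta^k .
\]
These definitions give
\[
r^{k+1}=Pr^k+(I-J)\big(\phi_k(z^k)-\phi_k(z^k-r^k)\big).
\]
So $\|r^{k+1}\|\le(1-\nu/2)\|r^k\|$, and $|r^n|\le\lambda_1/100$ by \eqref{n}.

Since $\phi_k(y_k\one)=\phi_k(y_k)\one$, we have $|\zeta^k|\le\eta(2|y_k|g+|p^k|)$. If $|p^k|\le g$, then $|y_k|=|J(z^k-p^k)|\le11$, and hence $|\zeta^k|\le23\eta g$. As $|p^k|\le\sum_{i<k}|\zeta^i|$ and $23n\eta\le1$, induction shows that $|\zeta^k|\le23\eta g$ for all $k<n$.

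\emph{The long step.} Let $A=I-B/\lambda_1$, so that $Av=0$. By \eqref{smooth}, $|A|\le2/\lambda_1$ and
\[
\sum_{k<n}|AP^k|\le n+2\sqrt n/\lambda_1\le3\sqrt n/\lambda_1 .
\]
Since $z^{n+1}=Ar^n+\sum_{k<n}AP^{n-1-k}\zeta^k+\phi_n(z^n)$, it follows that
\[
|z^{n+1}|\le\frac1{50}+207\eta n^{3/2}+2\eta\le1+207\eta n^{3/2}.
\]

\emph{The last $n$ steps.} During these steps $|z^k|\le2|z^{n+1}|$. Moreover, $|P^nA|\le\sqrt N(1-\nu)^n/\lambda_1\le1/100$. By variation of constants,
\begin{align*}
|z^{2n+1}|&\le|P^nAz^n|+|\phi_n(z^n)|+2n\eta|z^{n+1}|\\
&\le\frac1{50}+4n\eta+414\eta^2n^{5/2}<\frac12 .\qedhere
\end{align*}
\end{proof}

\begin{example}\label{Ex3}
Let the followers form an expander family: the weights are $0$ or $1$, the degrees are bounded, and $\nu\ge\nu_0>0$. Join the leader to follower $1$ only, with weight $1$. Testing $B$ on $\one$ gives $\lambda_1\le1/N$. If $\bar z$ is the mean of the coordinates of $z$, then $|\bar z|\le|z_1|+\|z-\bar z\one\|$, and so
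\[
\|z\|^2\le2Nz_1^2+(2N+1)\,z^TGz/\nu_0 .
\]
Hence $\kappa$ has order $N$. Theorem~\ref{T3} and the second bound in \eqref{upper} give, for large $N$,
\[
\frac{c}{(\ln N)^{5/4}}\le\eta^*(B)\le\frac{C(\ln\ln N)^2}{\ln N},
\]
with constants depending only on $\nu_0$ and the degree bound. By Remark~\ref{R1}, constant gains on a uniform grid reach only the order $1/N$. The exact power of $\ln N$ lies between $1$ and $5/4$, and we do not determine it.
\end{example}

The last example shows that the sufficient conditions above do not extend to equation \eqref{err} with an arbitrary Lipschitz vector field $F$.

\begin{example}\label{Ex4}
Let $\T=\mathbb N_0$, $x_0\equiv0$, $\kappa\ge2$ and $b=(2/\kappa)^{1/3}$. For every gain there is a linear field $F(k,x)=A_kx$ with $\|A_k\|\le2b$ for which consensus fails.

Indeed, let $A_k$ have entries $\pm b$ in the basis $v_1,v_N$ of their span, and let it vanish on the orthogonal complement. Start from $\varepsilon(0)=v_1+v_N$. Choose the signs successively so that
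\[
|\hat\varepsilon_i(k+1)|=|1-\gamma(k)\lambda_i|\,|\hat\varepsilon_i(k)|+b\big(|\hat\varepsilon_1(k)|+|\hat\varepsilon_N(k)|\big),\qquad i=1,N.
\]
Call step $k$ long if $|\gamma(k)|\lambda_N>2b^{-2}$, and short otherwise. A long step multiplies $|\hat\varepsilon_N|$ by at least $b^{-2}$. A short step has $|\gamma(k)|\lambda_1\le b$, so it does not decrease $|\hat\varepsilon_1|$.

Put $X_k=|\hat\varepsilon_N(k)|$ if the instant $k$ begins or ends a long step, and $X_k=|\hat\varepsilon_1(k)|$ otherwise. The ratio $X_{k+1}/X_k$ is at least $b^{-2}$ for a long step, at least $b$ for a short step next to a long one, and at least $1$ for any other step. Each long step has at most two neighbors. Therefore $\|\varepsilon(k)\|\ge X_k\ge b$ for all $k$.
\end{example}

\end{document}
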